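# Model Predictive Control With Fading Constraints for Tracking a Nearly Maximal Set of Bounded References

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article presents a model predictive control (MPC) method for controllable linear systems with bounded polytopic constraints. The reference is a bounded signal of a known linear exosystem, and the usual rank condition of output regulation is assumed. No form of steady state is prescribed. Instead, the constraints and the reference fade to zero along a horizon of length about $N$, which gives one quadratic program that stays feasible under arbitrary reference switches. Up to a factor $N/(N+c)$, with $c$ independent of the exosystem, the controller accepts every initial state from which the constraints can be respected and tracks every reference that any controller can track. Convergence is exponential if the plant has no zeros on the unit circle. Otherwise, a linear update is added and the error is square summable. For every non-switching reference, trackable or not, the controller without this update has a mean-square error within $O(1/N)$ of the best possible. Examples show that the gain over linear steady states is unbounded across over-actuated plants, and that the loss $1/N$ has optimal order among controllers that see $N$ future samples of the desired output and converge uniformly.

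## I. Introduction

Model predictive control (MPC) enforces constraints by optimizing a predicted trajectory at every step, and terminal conditions are the standard way to make it recursively feasible and stable [2]. In tracking problems the reference may jump. The usual remedy is an artificial reference, an additional decision variable that ranges over admissible steady states. It has been developed for constant [3] and periodic [4] references.

Han, Hou, Zhang, Shi, and Zhao [1] extend this approach to bounded, possibly non-periodic references of a linear exosystem. Their Theorem 1 states constraint satisfaction, recursive feasibility, and convergence for a set $\mathcal R_f^{\mathrm m}$ of references. For each of these references, a steady state that is linear in the reference satisfies the constraints. A periodic version with tightened constraints is given in [5]. The schemes in [6], [7] also handle unmeasured signals, and the nominal scheme [6] converges to the best admissible trajectory with the frequencies of the exosystem.

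All these methods fix a class of steady states in advance. For over-actuated plants, linear steady states are not unique [9], and polynomial ones have been computed offline to enlarge the set of trackable signals under input saturation [10]. The controller in [8] has no terminal conditions, but it needs detectability together with a known feedforward input, a minimum-phase plant, or a periodic reference. It does not guarantee feasibility after arbitrary switches. To our knowledge, no existing MPC scheme combines that guarantee with a set of tracked references approaching the set of *all* trackable ones.

Such a scheme is given here under assumptions (A1)–(A5) of [1]. Let $\mathcal X_{\max}$ and $\mathcal R_{\max}$ be the largest sets of initial states and references that any controller can handle, and let $\lambda_N=N/(N+c)$, where $c$ is computed from the plant and the constraints. The contributions are the following.

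- One quadratic program, whose size does not depend on the exosystem, is feasible on $\lambda_N\mathcal X_{\max}$. It tracks all of $\lambda_N\mathcal R_{\max}$ exponentially if the plant has no zeros on the unit circle (Theorem 1). With an additional linear update, it tracks this set asymptotically without that condition (Theorem 2).
- For every non-switching reference, the controller of Theorem 1 has a mean-square error at most $O(1/N)$ above that of any admissible trajectory.
- With a slowly growing horizon, every interior point of $\mathcal X_{\max}$ is allowed and every reference covered by [1] is tracked. Without zeros on the unit circle, all of $\mathcal R_{\max}$ is tracked (Corollary 1).
- For exosystems of even order $q$, there are plants on which $\mathcal R_{\max}$ extends $\sqrt{q/2}$ times further than any linear steady state allows. On another plant, the loss $1-\lambda_N$ is optimal within a factor of four among uniformly convergent controllers with $N$ steps of preview.

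Three earlier ideas enter the design: averaging over staggered horizons [11], linear discounting along the horizon [12], and reserving room for a correction of the shifted prediction, as in robust MPC [13]. Section IV uses standard geometric control [14] and a gradient update of the kind used in adaptive control.

Section II states the problem. Section III gives the controller and the main theorem. Section IV treats plants without and with zeros on the unit circle. Section V contains the examples, and Section VI concludes.

**Notation:** A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. The indicator of a condition is $\mathbf 1_{(\cdot)}$. Sequences are indexed from $0$, with entries $z_k$ or $z(k)$, and $(\Sigma z)_k=z_{k+1}$ is the shift. For a convex set $\mathcal Z$ and $a,b\ge0$, we use $a\mathcal Z+b\mathcal Z=(a+b)\mathcal Z$.

## II. Problem Formulation and Preliminaries

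The plant and its constraint are
$$x(t+1)=Ax(t)+Bu(t),\tag{1}$$
$$z(t)=(x(t),u(t))\in\mathcal Z\subset\mathbb R^n\times\mathbb R^m.\tag{2}$$
Except at switching steps, the reference $r(t)\in\mathbb R^q$ obeys
$$r(t+1)=Sr(t).\tag{3}$$
The desired output is $y_r(t)=Q^er(t)\in\mathbb R^p$, and the tracking error is $e(t)=Cx(t)-y_r(t)$. Put
$$M(\zeta)=\begin{bmatrix}A-\zeta I&B\\ C&0\end{bmatrix}.$$
As in [1], the following assumptions hold throughout.

**(A1)** The controller has access to $x(t)$ and $r(t)$.

**(A2)** $(A,B)$ is controllable.

**(A3)** $\mathcal Z$ is a bounded polytope and $0\in\operatorname{int}\mathcal Z$.

**(A4)** System (3) is Lyapunov stable, and all eigenvalues of $S$ have modulus one.

**(A5)** $M(\zeta)$ has full row rank at every eigenvalue $\zeta$ of $S$.

The next condition says that the plant has no zeros on the unit circle. It is used only where stated.

**(A6)** $M(\zeta)$ has full row rank whenever $|\zeta|=1$.

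A *trajectory* is a sequence $z$ solving (1). It is *admissible* if (2) always holds, and *silent* if $Cx(t)=0$ for all $t$. Define
$$\begin{aligned}
\mathcal X_{\max}&=\{x(0)\mid z\text{ is an admissible trajectory}\},\\
\mathcal R_{\max}&=\{r\mid Cx(t)-Q^eS^tr\to0\text{ for some admissible trajectory}\}.
\end{aligned}$$
No controller can maintain (2) from a state outside $\mathcal X_{\max}$, or track a reference outside $\mathcal R_{\max}$ under (2). The aim is to approach both sets with one controller.

**Lemma 1** ([14, Ch. 9], [1, Lemma 1]): There exist matrices $\Pi,\Gamma$ with
$$A\Pi+B\Gamma=\Pi S,\qquad C\Pi=Q^e.\tag{4}$$

Fix one solution and write $z^r$ for the trajectory $(\Pi S^kr,\Gamma S^kr)_{k\ge0}$. It need not be admissible. Let $\mathcal R_{\rm lin}$ be the set of $r$ for which it is admissible for *some* solution of (4). The terminal condition (A8) of [1] implies $\mathcal R_f^{\mathrm m}\subseteq\mathcal R_{\rm lin}$.

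Let $\mathcal W$ be the subspace of initial states of silent trajectories. Let $\mathcal V$ be the subspace of initial states of silent trajectories that are eventually zero. Then $\mathcal V\subseteq\mathcal W\subseteq\ker C$. Put
$$\mathcal R_{\mathcal V}=\{r\mid x(t)-\Pi S^tr\in\mathcal V\text{ for all }t,\text{ for some admissible trajectory}\}.$$
Lemma 7 will show that $\mathcal R_{\rm lin}\subseteq\mathcal R_{\mathcal V}\subseteq\mathcal R_{\max}$, and that $\mathcal R_{\mathcal V}=\mathcal R_{\max}$ under (A6).

The design needs a linear rule that brings the plant to rest.

**Lemma 2:** There are an integer $1\le\ell\le n$ and matrices $D_k\in\mathbb R^{(n+m)\times n}$, zero unless $0\le k<\ell$, such that $(D_kx)_{k\ge0}$ is a trajectory from $x$ for every $x$, and is silent for $x\in\mathcal V$.

*Proof:* Put $\mathcal V_0=\{0\}$ and $\mathcal V_{j+1}=\{x\in\ker C\mid Ax\in\mathcal V_j+\operatorname{im}B\}$. The subspace $\mathcal V_j$ consists of the states that can be steered silently to zero in $j$ steps. The chain increases and is constant after its first repetition, so $\mathcal V=\mathcal V_n$.

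Extend a basis of $\mathcal V$ to a basis of $\mathbb R^n$. By (A2), each basis vector starts a trajectory that vanishes from step $n$ on. Choose it silent for the vectors in $\mathcal V$, and extend linearly. ∎

Let $D_k^x$ be the first $n$ rows of $D_k$. By (A3), there is $\beta\ge1$ such that
$$\pm D_kx\in\beta\mathcal Z\quad\text{for all }k\text{ and all }(x,u)\in\mathcal Z.\tag{5}$$
For an integer $N\ge1$, put
$$H=N+\ell,\qquad \lambda_N=\frac{N}{N+2\ell\beta},\qquad \rho=\sqrt{1-1/H}.\tag{6}$$
None of these quantities depends on the exosystem.

## III. MPC Controller for Tracking

We first define the fading of a sequence and determine how it changes over one step. The cost and the constraints are then matched to this change.

### A. Error Dynamics

For any sequence $z_k=(x_k,u_k)$, let $\mathcal B_iz$ follow $z$ until step $i$ and then come to rest:
$$(\mathcal B_iz)_k=\begin{cases}z_k,&k<i,\\ D_{k-i}x_i,&k\ge i.\end{cases}$$
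Define the linear operators $\Phi=\frac1N\sum_{i=1}^N\mathcal B_i$ and $\Delta=\frac1N(\mathcal B_N-\mathcal B_0)$. Explicitly,
$$N(\Phi z)_k=(N-k)_+z_k+\sum_{i=1}^ND_{k-i}x_i,\tag{7}$$
$$N(\Delta z)_k=\mathbf 1_{k<N}z_k-D_kx_0+D_{k-N}x_N.\tag{8}$$
Both sequences vanish for $k\ge H$, and $(\Phi z)_0=z_0$. Write $\mathcal Cz=(Cx_k)_{k\ge0}$.

**Lemma 3:**

(i) $\Phi\Sigma=\Sigma\Phi+\Delta\Sigma$.

(ii) If $z$ is a trajectory, then $\Phi z$ is a trajectory from $x_0$ and $\Delta z$ is a trajectory from $0$.

(iii) If $z$ is any sequence with $x_k\in\mathcal V$ for all $k$, then $\mathcal C\Phi z=\mathcal C\Delta z=0$.

*Proof:* For $i\ge1$ we have $\Sigma\mathcal B_i=\mathcal B_{i-1}\Sigma$. Summing over $i$ gives (i). If $z$ is a trajectory, each $\mathcal B_iz$ is a trajectory from $x_0$, which gives (ii). Under the hypothesis of (iii), each $\mathcal C\mathcal B_iz$ vanishes by Lemma 2 and $\mathcal V\subseteq\ker C$. ∎

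By (iii), a trajectory with $x_k-\Pi S^kr\in\mathcal V$ has the same faded output as $z^r$. This output can therefore be computed without knowing an admissible steady state.

### B. Cost Function

Let $\mathbb Y$ be the space of $\mathbb R^p$-valued sequences that vanish for $k\ge H$. Equip it with the inner product
$$\langle\varepsilon,d\rangle_w=\sum_{k=0}^{H-1}\frac{\varepsilon_k'd_k}{w_k},\qquad w_k=1-\frac kH,$$
and the associated norm $\|\cdot\|_w$. The *faded reference* is $Yr=\mathcal C\Phi z^r\in\mathbb Y$. Its entries are $Y_kr$, where
$$Y_k=\frac{(N-k)_+}{N}Q^eS^k+\frac1N\sum_{i=1}^NCD^x_{k-i}\Pi S^i.\tag{9}$$
In particular, $Y_0=Q^e$. The cost of a prediction $z$ is $\|\mathcal Cz-Yr\|_w^2$.

**Lemma 4:** For $\varepsilon,d\in\mathbb Y$,
$$\|\Sigma\varepsilon\|_w\le\rho\|\varepsilon\|_w,\tag{10}$$
$$\|\Sigma\varepsilon+d\|_w^2\le\|\varepsilon\|_w^2-\|\varepsilon_0\|^2+H\sum_k\|d_k\|^2.\tag{11}$$

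*Proof:* Inequality (10) follows from $w_{k+1}/w_k\le1-1/H$. Since $w_k=w_{k+1}+1/H$, the Cauchy–Schwarz inequality gives
$$\frac{\|\varepsilon_{k+1}+d_k\|^2}{w_k}\le\frac{\|\varepsilon_{k+1}\|^2}{w_{k+1}}+H\|d_k\|^2,\qquad k\le H-2.$$
For $k=H-1$, the left side equals $H\|d_k\|^2$. Summation gives (11). ∎

### C. Fading and Terminal Constraints

Define
$$s_k=(N-k)_++\beta(\ell-k)_++\beta\min\{\ell,(H-k)_+\},\qquad\sigma_k=s_k/s_0.$$
Then $s_0=N/\lambda_N$, and $\sigma_k$ decreases from $\sigma_0=1$ to $\sigma_H=0$. A *plan* is a trajectory with $z_k\in\sigma_k\mathcal Z$ for all $k$. Its terminal constraint is thus $x_H=0$. Let $\mathcal X_N$ be the set of initial states of plans.

**Lemma 5:** Let $z$ be a trajectory with values in $\lambda_N\mathcal Z$.

(i) $\Phi z$ is a plan from $x_0$.

(ii) If $z^*$ is a plan, then $\Sigma z^*+\Delta z$ is a plan from $x_1^*$.

(iii) Every plan for $N$ is a plan for $N+1$.

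*Proof:* The dynamics and initial states in (i) and (ii) follow from Lemma 3(ii).

The sum in (7) has at most $\min\{\ell,(H-k)_+\}$ nonzero terms. By (5), $N(\Phi z)_k\in\lambda_Ns_k\mathcal Z$, which proves (i).

Next,
$$s_k-s_{k+1}=\mathbf 1_{k<N}+\beta\mathbf 1_{k<\ell}+\beta\mathbf 1_{N\le k<H}.$$
Hence (5) and (8) give $(\Delta z)_k\in(\sigma_k-\sigma_{k+1})\mathcal Z$. Adding $z^*_{k+1}\in\sigma_{k+1}\mathcal Z$ proves (ii).

When $N$ increases by one, $s_0$ increases by one and each $s_k$ with $k<H$ increases by at least one. Since $(s_k+1)/(s_0+1)\ge s_k/s_0$, (iii) follows. ∎

### D. Proposed MPC Controller

At step $t$, solve the quadratic program $\mathbb{QP}_N$:
$$\min\ \sum_{k=0}^{H-1}\frac{\|Cx(k|t)-Y_kr(t)\|^2}{1-k/H}\tag{12}$$
subject to
$$\begin{aligned}
&x(0|t)=x(t),\qquad x(H|t)=0,\\
&x(k+1|t)=Ax(k|t)+Bu(k|t),\\
&(x(k|t),u(k|t))\in\sigma_k\mathcal Z,\qquad 0\le k<H.
\end{aligned}$$
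Apply $u(t)=u^*(0|t)$ from any minimizer. The problem has $mH$ free variables and is feasible exactly when $x(t)\in\mathcal X_N$.

Denote the optimal value by $J^*(t)$. Let $\mathcal M(r)$ be the set of initial states of plans with $\mathcal Cz=Yr$. The tracking error is zero on this set.

**Theorem 1:** Assume (A1)–(A5) and let $N\ge1$. Then $\lambda_N\mathcal X_{\max}\subseteq\mathcal X_N$. If $x(0)\in\mathcal X_N$, the following hold for every sequence $r(t)$.

(i) (Constraint satisfaction) Constraint (2) holds at all steps.

(ii) (Recursive feasibility) $\mathbb{QP}_N$ is feasible at all steps.

If, in addition, (3) holds for all $t\ge0$, then:

(iii) (Exponential stability) Let $r(0)\in\lambda_N\mathcal R_{\mathcal V}$, a set that equals $\lambda_N\mathcal R_{\max}$ under (A6). Then
$$\|e(t)\|^2\le\rho^{2t}J^*(0),\qquad\sum_{t\ge0}\|e(t)\|^2\le J^*(0).$$
The sets $\mathcal M(r(t))$ are non-empty, and for a constant $c_N$ independent of the exosystem,
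$$\operatorname{dist}\big(x(t),\mathcal M(r(t))\big)\le c_N\rho^t\operatorname{dist}\big(x(0),\mathcal M(r(0))\big).$$

(iv) (Near-optimal error) Let $r(0)$ be arbitrary. For every admissible trajectory $z^\circ$, with any initial state and with tracking error $e^\circ$, and for every $T\ge1$,
$$\sum_{t<T}\|e(t)\|^2\le\sum_{t<T}\|e^\circ(t)\|^2+c_0\Big(N+\frac TN\Big).$$
The constant $c_0$ depends only on $C$, $\mathcal Z$, $\ell$, $\beta$, the $D_k$, and a bound on $\sup_t\|\Pi r(t)\|$.

*Proof:* The inclusion follows from Lemma 5(i), applied to $\lambda_N$ times an admissible trajectory.

(i), (ii) Let $z^*(t)$ be the optimal plan at step $t$. Its first entry lies in $\sigma_0\mathcal Z=\mathcal Z$. By Lemma 5(ii) with $z=0$, $\Sigma z^*(t)$ is a plan from $x(t+1)$. The reference does not enter the constraints, so induction proves both claims.

For the remaining parts, put $\varepsilon(t)=\mathcal Cz^*(t)-Yr(t)$. Then $\varepsilon_0(t)=e(t)$ and $J^*(t)=\|\varepsilon(t)\|_w^2\ge\|e(t)\|^2$. Let $\hat z$ be any trajectory with values in $\lambda_N\mathcal Z$. By Lemma 5(ii),
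$$z^\dagger=\Sigma z^*(t)+\Delta\Sigma^{t+1}\hat z\tag{13}$$
is a plan from $x(t+1)$. Lemma 3(i) gives $Yr(t+1)=\Sigma Yr(t)+\mathcal C\Delta\Sigma^{t+1}z^{r(0)}$. Therefore
$$\mathcal Cz^\dagger-Yr(t+1)=\Sigma\varepsilon(t)+d(t+1),\qquad d(t)=\mathcal C\Delta\Sigma^t(\hat z-z^{r(0)}).$$
Optimality and Lemma 4 yield
$$\sqrt{J^*(t+1)}\le\rho\sqrt{J^*(t)}+\|d(t+1)\|_w,\tag{14}$$
$$J^*(t+1)\le J^*(t)-\|e(t)\|^2+H\sum_k\|d_k(t+1)\|^2.\tag{15}$$

(iii) By the definition of $\mathcal R_{\mathcal V}$ and scaling, we can choose $\hat z$ with $\hat x(t)-\Pi r(t)\in\mathcal V$ for all $t$. Lemma 3(iii) gives $d\equiv0$, so (14) and (15) prove the two error bounds. Lemmas 3(iii) and 5(i) show that $\Phi\Sigma^t\hat z$ is a plan of zero cost. Hence $\hat x(t)\in\mathcal M(r(t))$.

For the distance estimate we use Hoffman's bound [15]. For each matrix $G$ there is $h$ such that, whenever $G\xi\le b$ is solvable, every $\xi$ lies within $h\|(G\xi-b)_+\|$ of the solution set.

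Apply it first to the linear system describing plans with $\mathcal Cz=Yr(t)$ and free initial state. The plan $z^*(t)$ violates this system only through $\varepsilon(t)$. Since $w_k\le1$,
$$\operatorname{dist}\big(x(t),\mathcal M(r(t))\big)\le h_1\sqrt{J^*(t)}.$$
Next, take a zero-cost plan from the point $\bar x\in\mathcal M(r(0))$ nearest to $x(0)$. It violates the solvable system describing plans from $x(0)$ only in the initial condition. So some plan from $x(0)$ lies within $h_2\|x(0)-\bar x\|$ of it. Since $w_k\ge1/H$,
$$\sqrt{J^*(0)}\le\sqrt H\,\|C\|\,h_2\|x(0)-\bar x\|.$$
The exosystem enters only the right-hand sides of these systems, so $h_1,h_2$ do not depend on it. Combining the two estimates with (14) proves (iii).

(iv) All constants below have the dependence stated for $c_0$. For $k<H$, we have $\sigma_k\le(1+2\beta)(H-k)/N=O(w_k)$, and (9) gives $\|Y_kr(t)\|=O(w_k)$. Thus
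$$J^*(t)=O\Big(\sum_{k<H}w_k\Big)=O(N).\tag{16}$$
Take $\hat z=\lambda_Nz^\circ$. For $\ell\le k<N$, (8) gives
$$Nd_k(t)=e^\circ(t+k)-(1-\lambda_N)Cx^\circ(t+k)=e^\circ(t+k)+O(1/N).$$
At the other indices $k<H$, of which there are at most $2\ell$, we have $Nd_k(t)=O(1)$. Since $e^\circ$ is bounded and $H=N+\ell$,
$$H\sum_k\|d_k(t)\|^2\le\frac1N\sum_{k<N}\|e^\circ(t+k)\|^2+O(1/N).$$
Sum (15) over $t<T$. Each term $\|e^\circ(s)\|^2$ receives total weight at most one, and at most $N$ such terms have $s\ge T$. Together with (16), this proves (iv). ∎

The factor $\lambda_N$ disappears if the horizon is allowed to grow.

**Corollary 1:** Assume (A1)–(A5) and let $x(0)\in\operatorname{int}\mathcal X_{\max}$. Choose $N_0$ with $x(0)\in\mathcal X_{N_0}$. For $N=N_0,N_0+1,\dots$, use $\mathbb{QP}_N$ during a stage of $N^2$ steps. Then feasibility and (2) hold for every sequence $r(t)$. If (3) holds, then:

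(i) $e(t)\to0$ for every $r(0)\in\mathcal R_{\mathcal V}$, and hence for every $r(0)\in\mathcal R_{\max}$ under (A6);

(ii) for every $r(0)$ and every admissible $z^\circ$, $\sum_{t<T}\|e(t)\|^2\le\sum_{t<T}\|e^\circ(t)\|^2+O(T^{2/3})$.

*Proof:* The integer $N_0$ exists because $\lambda_N\to1$. Lemma 5(iii) preserves feasibility between stages.

(i) Put $\kappa_N=\sqrt{H(1+\log H)}/N$, so that $\kappa_N\to0$. Since $\sum_{k<H}1/w_k\le H(1+\log H)$, an element of $\mathbb Y$ with entries $O(1/N)$ has norm $O(\kappa_N)$.

Let $z^\circ$ be admissible with $x^\circ(t)-\Pi r(t)\in\mathcal V$, and use $\hat z=\lambda_Nz^\circ$ in stage $N$. By Lemma 3(iii), $d(t)=-(1-\lambda_N)\mathcal C\Delta\Sigma^tz^\circ$. Its entries are $O(N^{-2})$, so $\|d(t)\|_w=O(\kappa_N/N)$.

Let $v_N$ be the value of $\sqrt{J^*}$ at the start of stage $N$. By (14) and $(1-\rho)^{-1}\le2H$, the value of $\mathbb{QP}_N$ after $j\le N^2$ steps satisfies
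$$\sqrt{J^*}\le\rho^jv_N+O(\kappa_N).\tag{17}$$
When $N$ is replaced by $N+1$, the optimal plan remains feasible and the weights $1/w_k$ do not increase. The operator $\Phi$ changes by $(\mathcal B_{N+1}-\Phi)/(N+1)$, so the entries of $Yr$ change by $O(1/N)$. Hence
$$v_{N+1}\le e^{-N^2/(2H)}v_N+O(\kappa_N).$$
By (16), $v_N=O(\sqrt N)$, and therefore $v_N\to0$. Now (17) proves (i).

(ii) By Theorem 1(iv), stage $N$, complete or not, adds at most $2c_0N$ to the difference of the two sums. Up to time $T$, only stages with $N=O(T^{1/3})$ occur. ∎

**Remark 1:** Every feasible state of the controller in [1] lies in $\mathcal X_{\max}$, and $\mathcal R_f^{\mathrm m}\subseteq\mathcal R_{\mathcal V}$. For fixed $N$, Theorem 1 covers $\lambda_N$ times these sets, but need not cover the sets themselves. Corollary 1 covers them entirely, except for states on the boundary of $\mathcal X_{\max}$. Example 3 shows that such states must be excluded in general.

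**Remark 2:** After a switch, the estimates apply again from the switching step. A larger $N$ enlarges the guaranteed sets but weakens the guaranteed rate $\rho$. The cost has no input penalty. Since every minimizer is allowed, a secondary criterion may select among them.

## IV. Cases Without and With Zeros on the Unit Circle

It remains to relate $\mathcal R_{\mathcal V}$ to $\mathcal R_{\max}$. Write $[x]$ for the class of $x\in\mathcal W$ in $\mathcal W/\mathcal V$. The following lemma is a form of the classical description of zero dynamics [14].

**Lemma 6:** There is a linear map $Z$ on $\mathcal W/\mathcal V$ such that $[x(t+1)]=Z[x(t)]$ along every silent trajectory. If $M(\zeta)$ has full row rank, then $\zeta$ is not an eigenvalue of $Z$.

*Proof:* By choosing inputs on a basis of $\mathcal W$, we obtain $F=A+BK$ with $F\mathcal W\subseteq\mathcal W$. Let $\zeta^n+a_1\zeta^{n-1}+\dots+a_n$ be its characteristic polynomial. For $v\in\mathcal W\cap\operatorname{im}B$, set $x_0=v$ and $x_j=Fx_{j-1}+a_jv$ for $1\le j\le n$. These are successive states of (1) in $\mathcal W$, and $x_n=0$ by the Cayley–Hamilton theorem. Hence $\mathcal W\cap\operatorname{im}B\subseteq\mathcal V$.

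It follows that $x(t+1)-Fx(t)\in\mathcal V$ along every silent trajectory. Every state in $\mathcal V$ starts a silent trajectory that stays in $\mathcal V$, so $F\mathcal V\subseteq\mathcal V$. Let $Z$ be the map induced by $F$.

For the second claim, work over $\mathbb C$. Given a silent trajectory $z$, solve $M(\zeta)\bar z(0)=(x(0),0)$ and put $\bar z(t+1)=\zeta\bar z(t)+z(t)$. The residual
$$f(t)=\big(A\bar x(t)+B\bar u(t)-\bar x(t+1),\ C\bar x(t)\big)$$
satisfies $f(0)=0$ and $f(t+1)=\zeta f(t)$. So $\bar z$ is a silent trajectory, and $[x(0)]=(Z-\zeta I)[\bar x(0)]$. Thus $Z-\zeta I$ is onto, and hence invertible. ∎

Let $\mathcal N$ be the span of the real and imaginary parts of those eigenvectors of $Z$ whose eigenvalues have modulus one. In a suitable basis of $\mathcal N$, the map $Z$ is represented by an orthogonal matrix $S_0\in\mathbb R^{\nu\times\nu}$. Let the columns of $\Pi_0\in\mathbb R^{n\times\nu}$ be representatives in $\mathcal W$ of this basis. Then $C\Pi_0=0$.

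### A. Case Without Zeros on the Unit Circle

Parts (i) and (ii) of the next lemma hold for all plants satisfying the standing assumptions.

**Lemma 7:**

(i) $\mathcal R_{\rm lin}\subseteq\mathcal R_{\mathcal V}\subseteq\mathcal R_{\max}$.

(ii) For every $r\in\mathcal R_{\max}$, there are $\hat\eta\in\mathbb R^\nu$ and an admissible trajectory $\hat z$ such that
$$\hat x(t)-\Pi S^tr-\Pi_0S_0^t\hat\eta\in\mathcal V\quad\text{for all }t\ge0.\tag{18}$$

(iii) Under (A6), $\mathcal R_{\mathcal V}=\mathcal R_{\max}$.

*Proof:* (i) Let $(\Pi_1,\Gamma_1)$ be another solution of (4). The difference of the two solutions generates silent trajectories. Hence the map $Xr=[(\Pi_1-\Pi)r]$ satisfies $XS=ZX$. By (A5) and Lemma 6, $S$ and $Z$ have no common eigenvalue, so $X=0$. This gives the first inclusion. The second follows from $\mathcal V\subseteq\ker C$.

(ii) Take an admissible $z$ with $Cx(t)-Q^eS^tr\to0$. By (A4), $S$ is similar to an orthogonal matrix, so there are times $t_j\to\infty$ with $S^{t_j}\to I$. By compactness of $\mathcal Z$ and a diagonal argument, we may assume that $z(t_j+t)$ converges to some $\hat z(t)$ for every integer $t$.

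The limit satisfies (1), (2), and $C\hat x(t)=Q^eS^tr$ for all integers $t$. Thus $\omega(t)=[\hat x(t)-\Pi S^tr]$ is a bounded two-sided solution of $\omega(t+1)=Z\omega(t)$.

Decompose $\omega$ along the generalized eigenspaces of $Z$. Boundedness as $t\to-\infty$ removes the components with eigenvalues inside the unit circle. Boundedness as $t\to\infty$ removes those outside it, and forces each remaining nonzero component to be an eigenvector. So $\omega(0)\in\mathcal N$, which gives (18).

(iii) Under (A6), Lemma 6 gives $\nu=0$. Apply (ii). ∎

### B. Case With Zeros on the Unit Circle

If $\nu>0$, admissibility may require a persistent motion $\Pi_0S_0^t\hat\eta$ that is invisible at the output. We compensate for it online with a controller state $\eta(t)\in\mathbb R^\nu$.

Define $U:\mathbb R^\nu\to\mathbb Y$ by $U\eta=\mathcal C\Phi\xi$, where $\xi_k=(\Pi_0S_0^k\eta,0)$. Put $P=U-\Sigma US_0'$. Operator norms and the adjoint $P^\star$ refer to $\langle\cdot,\cdot\rangle_w$.

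Replace $Yr(t)$ in (12) by $Yr(t)+U\eta(t)$. With $\varepsilon(t)=\mathcal Cz^*(t)-Yr(t)-U\eta(t)$, update
$$\eta(t+1)=S_0\big(\eta(t)+\gamma P^\star\varepsilon(t)\big),\tag{19}$$
where $\gamma>0$ satisfies $4\gamma\|U\|^2<1-\rho$.

**Theorem 2:** Assume (A1)–(A5). Let $x(0)\in\mathcal X_N$ and let $\eta(0)$ be arbitrary. The modified controller satisfies Theorem 1(i), (ii). If (3) holds and $r(0)\in\lambda_N\mathcal R_{\max}$, then $\sum_t\|e(t)\|^2<\infty$. In particular, $e(t)\to0$.

*Proof:* The constraints are unchanged, which proves the first claim. Since $C\Pi_0=0$, we still have $\varepsilon_0(t)=e(t)$.

By Lemma 7(ii) and scaling, (18) holds for $r=r(0)$, some $\hat\eta$, and some trajectory $\hat z$ in $\lambda_N\mathcal Z$. Lemma 3(iii) gives
$$\mathcal C\Phi\Sigma^t\hat z=Yr(t)+US_0^t\hat\eta.$$
Put $\delta(t)=S_0^t\hat\eta-\eta(t)$ and $\mu(t)=P^\star\varepsilon(t)$. By (19),
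$$\delta(t+1)=S_0(\delta(t)-\gamma\mu(t)).\tag{20}$$
By Lemma 3(i), the plan (13) equals $\Sigma(z^*(t)-\Phi\Sigma^t\hat z)+\Phi\Sigma^{t+1}\hat z$. Its error sequence is therefore
$$\begin{aligned}
\varepsilon^\dagger&=\Sigma\big(\varepsilon(t)-U\delta(t)\big)+U\delta(t+1)\\
&=\Sigma\big(\varepsilon(t)-\gamma U\mu(t)\big)+P\delta(t+1).
\end{aligned}$$
The sequence $\varepsilon(t+1)$ has least norm in a convex set containing $\varepsilon^\dagger$. Hence $J^*(t+1)\le\langle\varepsilon(t+1),\varepsilon^\dagger\rangle_w$. Let $\alpha=2\gamma\|U\|^2$. Using (10) and $\|P\|\le2\|U\|$, we obtain
$$J^*(t+1)\le\frac{\rho+\alpha}{2}\big(J^*(t)+J^*(t+1)\big)+\mu(t+1)'\delta(t+1).\tag{21}$$
Since $S_0$ is orthogonal, (20) gives
$$\mu(t)'\delta(t)=\frac{\|\delta(t)\|^2-\|\delta(t+1)\|^2}{2\gamma}+\frac\gamma2\|\mu(t)\|^2.$$
The last term is at most $\alpha J^*(t)$. Insert this into (21) and sum over $t<T$:
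$$(1-\rho-2\alpha)\sum_{t=1}^TJ^*(t)\le\frac{J^*(0)}2+\frac{\|\delta(1)\|^2}{2\gamma}.$$
The coefficient on the left is positive by the choice of $\gamma$, and $\|e(t)\|^2\le J^*(t)$. ∎

## V. Examples

The first two examples quantify the improvement over [1]. The last two show what cannot be improved. All four satisfy (A1)–(A6).

**Example 1 (references beyond all linear steady states):** Let $q$ be even, and let $b_1,\dots,b_m$, with $m=2^q$, be the vectors in $\{\pm1\}^q$. Take
$$A=0,\qquad B=2^{-q}[\,b_1\ \cdots\ b_m\,],\qquad C=Q^e=I,$$
with constraints $\|x\|_\infty\le1$ and $\|u\|_\infty\le1$. Let $S$ consist of $q/2$ planar rotations whose angles, together with $2\pi$, are rationally independent. Let every two-dimensional block of $r$ have norm $a>0$.

Szarek's inequality [16] states that $2^{-q}\sum_j|b_j'\xi|\ge\|\xi\|/\sqrt2$ for all $\xi\in\mathbb R^q$. The left side is the support function of $B[-1,1]^m$, so this set contains the ball of radius $1/\sqrt2$. Since $\|S^tr\|=a\sqrt{q/2}$, we have $r\in\mathcal R_{\max}$ whenever $a\le1/\sqrt q$.

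Every solution of (4) has $\Pi=I$ and $B\Gamma S^{-1}=I$. Let $g_j'$ be the rows of $\Gamma S^{-1}$, with two-dimensional blocks $g_{j,i}$. By Kronecker's theorem, the orbit of $r$ is dense in a product of circles of radius $a$. Admissibility of the linear steady state therefore requires $a\sum_i\|g_{j,i}\|\le1$ for all $j$. Taking the trace,
$$q=2^{-q}\sum_jb_j'g_j\le\sqrt2/a.$$
Thus $r\in\mathcal R_{\rm lin}$ requires $a\le\sqrt2/q$. This limits the guarantee of [1] for every horizon, terminal set, and choice of $\Pi,\Gamma$.

Here $\ell=\beta=1$, with $D_0x=(x,0)$. Theorem 1 covers all $a\le\frac{N}{N+2}\,q^{-1/2}$, which is $\frac N{N+2}\sqrt{q/2}$ times that limit.

**Example 2 (an untrackable reference):** Let $x(t+1)=u(t)$ and $C=1$, with $|x|,|u|\le1$. Let $y_r(t)=(1+\delta)\cos\omega t$, where $0<\delta<1$ and $\omega/2\pi$ is irrational.

An admissible artificial reference is a sinusoid of frequency $\omega$ and amplitude at most one. A controller converging to it has mean-square error at least $\delta^2/2$. Clipping $y_r$ to $[-1,1]$ gives an admissible trajectory whose mean-square error is, by equidistribution, at most
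$$\frac{2\delta^2}{\pi}\arccos\frac1{1+\delta}=O(\delta^{5/2}).$$
Theorem 1(iv) attains this bound up to $c_0/N$, and Corollary 1 attains it with no extra term.

**Example 3 (boundary states):** Let $x(t+1)=2x(t)+u(t)$, with $|x|\le2$, $|u|\le1$, and $C=S=Q^e=1$. Since $x(t+1)-1\ge2(x(t)-1)$, the only admissible trajectory from $x(0)=1$ is constant. No controller tracks $r=0$ from this state.

With the maximal output admissible terminal set, the problem in [1] is feasible here with artificial reference $1$, and $0\in\mathcal R_f^{\mathrm m}$. Thus [1, Theorem 1(iii)] itself needs an additional margin, such as the tightening used in [5].

**Example 4 (the order $1/N$):** Consider
$$x_1^+=u_1,\qquad x_2^+=u_2,\qquad x_3^+=x_3+u_3,\qquad Cx=(x_1,x_2),$$
with the constraints
$$|x_1|+|u_3|\le1,\quad|x_2-x_3|\le1,\quad|x_3|\le1,\quad|u_1|\le1,\quad|u_2|\le2.$$
The input $(0,0,-x_3)$ brings the plant to rest, giving $\ell=1$ and $\beta=2$. By (9), the controller uses only $x(t)$ and $y_r(t),\dots,y_r(t+N)$. Trackable outputs are bounded by the constraints, so $J^*(0)$ is bounded in terms of $N$ alone. Theorem 1 therefore gives convergence on $\lambda_N\mathcal R_{\max}$, uniformly over all exosystems, with
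$$1-\lambda_N=\frac4{N+4}.$$

Now take any deterministic controller that respects the constraints. It may have arbitrary memory, but at step $t$ it knows the reference only through $y_r(0),\dots,y_r(t+N)$. Fix $0<\lambda\le1$ and an integer $\tau>N$. Consider the two signals of period $\tau+1$ given by
$$y_r^\pm(t)=(\lambda,\ \pm2\lambda\mathbf 1_{t=\tau}),\qquad0\le t\le\tau.$$
A cyclic-shift exosystem generates both. Both references lie in $\lambda\mathcal R_{\max}$, as the choice $x_3\equiv\pm\lambda$ shows.

Starting from $x(0)=0$, the two runs have the same state at step $\tau-N$. Suppose that $\|e(t)\|\le\delta$ for $\tau-N\le t\le\tau$ in both runs. The constraints then give $|u_3(t)|\le1-\lambda+\delta$ on this interval, and $\pm x_3(\tau)\ge2\lambda-1-\delta$ in the respective runs. Comparing the two values of $x_3(\tau)$ yields $2\lambda-1-\delta\le N(1-\lambda+\delta)$, that is,
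$$(N+1)\delta\ge(N+2)\lambda-(N+1).$$
Since $\tau$ is arbitrary, uniform convergence requires $1-\lambda\ge1/(N+2)$. On this plant, the loss in Theorem 1 is thus optimal within a factor of four for this class of controllers. The lower bound does not apply to controllers that use $r(t)$ to look further ahead.

## VI. Conclusion

Fading the constraints and the reference along the horizon removes the need to parameterize steady states. Under (A1)–(A5), one quadratic program, with a linear update when the plant has zeros on the unit circle, attains the maximal sets of initial states and references up to the factor $N/(N+2\ell\beta)$. It remains feasible under arbitrary switches and treats periodic and non-periodic references alike. For plants with zeros on the unit circle, exponential convergence on all of $\lambda_N\mathcal R_{\max}$ and tracking of the boundary of $\mathcal R_{\max}$ remain open. Disturbances and unmeasured references are not treated here.

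## References

[1] S. Han, B. Hou, Y. Zhang, X. Shi, and X. Zhao, "Model predictive control for tracking bounded references with arbitrary dynamics," arXiv:2503.20490, 2025.

[2] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, 2000.

[3] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

[4] D. Limon, M. Pereira, D. Muñoz de la Peña, T. Alamo, C. N. Jones, and M. N. Zeilinger, "MPC for tracking periodic references," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[5] S. Han, B. Hou, and C. J. Ong, "Output consensus on periodic references for constrained multi-agent systems under a switching network," arXiv:2601.03767, 2026.

[6] F. Brändle and F. Allgöwer, "IMMPC: An internal model based MPC for rejecting unknown disturbances," arXiv:2512.05692, 2025.

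[7] F. Brändle and F. Allgöwer, "Robust IMMPC: An offset-free MPC for rejecting unknown disturbances," arXiv:2604.00564, 2026.

[8] J. Köhler, M. A. Müller, and F. Allgöwer, "Constrained nonlinear output regulation using model predictive control," *IEEE Trans. Autom. Control*, vol. 67, 2022. Extended version: arXiv:2005.12413.

[9] S. Galeani, A. Serrani, G. Varano, and L. Zaccarian, "On input allocation-based regulation for linear over-actuated systems," *Automatica*, vol. 52, pp. 346–354, 2015.

[10] G. Valmorbida and S. Galeani, "Nonlinear output regulation for over-actuated linear systems," in *Proc. IEEE Conf. Decision and Control*, 2013, pp. 4485–4490.

[11] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. Int. Green Computing Conf.*, 2012.

[12] L. Schwenkel, A. Hadorn, M. A. Müller, and F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation," arXiv:2205.03118, 2022.

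[13] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, vol. 37, 2001.

[14] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, *Control Theory for Linear Systems*. London: Springer, 2001.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[16] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, pp. 197–208, 1976.
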